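# Memoryless funnel control for differential-algebraic systems with a channel of relative degree one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which derivatives of the tracking error a static funnel controller has to measure. We consider nonlinear functional differential-algebraic systems with a truncated vector relative degree. Their differential part has a constant invertible gain matrix and a drift that grows at most linearly in the output derivatives. For the algebraic part a gain bound is assumed to be known.

If one channel has relative degree one, then a feedback $u(t)=F(t,e(t))$, which has no state and uses no derivatives, keeps all errors in prescribed funnels and all signals bounded. The other relative degrees are arbitrary, and neither they nor the gain matrix need to be known. More generally, for funnels that do not restrict the initial error, a static $C^1$ feedback with a uniquely solvable algebraic loop exists for this class if, and only if, in at least one differential channel it measures all derivatives of order below the relative degree. The feedback is explicit, but it serves to prove feasibility and is not a practical design.

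**Keywords** adaptive control · differential-algebraic equations · funnel control · vector relative degree · static output feedback

## 1 Introduction

The funnel controller of Ilchmann, Ryan and Sangwin [12] is a function of time and of the current tracking error. It applies to systems in which every channel has relative degree one. For higher relative degree, the known designs give up this structure in one of two ways. They measure derivatives of the error [2, 4], or they add dynamics in the form of filters [13, 19], observers [9] or pre-compensators [14]. See [5] for a survey.

Berger, Lê and Reis [3] treat systems whose channels have different relative degrees $r_1,\dots,r_q\ge1$, together with algebraic channels of degree zero. Their controller is static and measures $r_i-1$ derivatives in the $i$-th channel. Which of these $\sum_i(r_i-1)$ measurements does a static controller need?

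The question cannot be answered channel by channel. For $\dot y_1=u_1$, $\ddot y_2=u_2$, the feedback $u=-Ky$ gives the characteristic polynomial $s^3+k_{11}s^2+k_{22}s+\det K$, which can be assigned freely. Thus the first channel replaces a derivative of the second. Constant gains do not go much further: for the degrees $(1,3)$ the polynomial is $s^4+k_{11}s^3+k_{22}s+\det K$, which is never Hurwitz.

We answer the question for the class of [3] under two restrictions: the gain matrix of the differential part is constant, and the drift grows at most linearly in the output derivatives. The definiteness assumption of [3] on the gain matrix is replaced by invertibility.

- If some $r_i=1$, then no derivative and no controller state is needed (Theorem 3.4). One feedback serves all such vectors $r$ and all invertible gain matrices. For square linear minimum phase systems with a vector relative degree, the classical condition $\det CB\ne0$ is thereby reduced to $CB\ne0$.
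- In general, it suffices to measure $r_i-1$ derivatives in a single channel (Theorem 4.1).
- If the derivative of order $r_i-1$ is missing in every channel, then every static $C^1$ feedback with a uniquely solvable algebraic loop fails for one fixed linear system (Theorem 4.2).

The least number of derivative measurements is therefore $\min_i r_i-1$.

The idea is to use the channel of relative degree one as the memory of the controller. Small displacements of its error record finite differences of the other errors. The channel is itself subject to unknown forces, which may be much larger than the stored signal, so the record is held in place by a feedback that is periodic in the error.

Several ingredients have predecessors. The search through countably many designs follows Mårtensson [15] and, for transient performance, Miller and Davison [17]. Time-varying static output feedback is the subject of Brockett's stabilization problem [8, 18], and Theorem 4.2 is a nonlinear form of the trace obstruction known there. Passing information through the plant by periodic feedback is used in decentralized control [1]. Clocked smooth dynamics that store and round numbers appear in analog computation [7]. The algebraic channels are treated as in [3, 6].

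### 1.1 Nomenclature

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ for the maximum, Euclidean and sum norms, and for the induced matrix norms. For index sets $J,L$, the symbols $v_J$ and $G_{LJ}$ denote subvectors and submatrices. We fix a nondecreasing $\beta\in C^\infty(\mathbb R\to[0,1])$ with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$, and put $\operatorname{sat}(x)=\beta(x)-\beta(-x)$. Relations involving derivatives of absolutely continuous functions hold almost everywhere.

## 2 Systems with truncated vector relative degree

Let $1\le q\le m$ and $r=(r_1,\dots,r_q)\in\mathbb N^q$. Split $y=(y_I,y_{II})$ and $u=(u_I,u_{II})$ after the $q$-th component, and set
$$Y=\big(y_1,\dots,y_1^{(r_1-1)},\dots,y_q,\dots,y_q^{(r_q-1)},y_{II}\big),\qquad y_I^{(r)}=\big(y_1^{(r_1)},\dots,y_q^{(r_q)}\big).$$
We consider
$$\begin{aligned}
y_I^{(r)}&=f_1(d_1,T_1Y)+\Gamma u_I,\\
0&=f_2(Y)+f_3(d_2,T_2y)+\Gamma_{II}(d_2,T_2y)\,u_I+f_4(d_2,T_2y)\,u_{II},
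\end{aligned}\tag{2.1}$$
with $y|_{[-h,0]}=y^0$, $h\ge0$, where $y^0$ is smooth enough for $Y$ to be continuous on $[-h,0]$. As in [3], we call $(r_1,\dots,r_q,0,\dots,0)$ the *truncated vector relative degree*. If $q=m$, the second equation is absent.

**Definition 2.1.** The class $\mathbb T$ consists of the operators $T:C([-h,\infty)\to\mathbb R^n)\to L^\infty_{\rm loc}(\mathbb R_{\ge0}\to\mathbb R^k)$ that are causal, map bounded sets (in the supremum norm) to bounded sets, and are locally Lipschitz. The last property means that for each $t\ge0$ and each continuous history on $[-h,t]$ there are $\tau,\delta,c>0$ such that
$$\operatorname*{ess\,sup}_{[t,t+\tau]}|T\zeta_1-T\zeta_2|\le c\sup_{[t,t+\tau]}|\zeta_1-\zeta_2|$$
for all continuations $\zeta_1,\zeta_2$ that stay $\delta$-close to the final value of the history on $[t,t+\tau]$.

The class $\mathbb T^{\rm DAE}$ consists of those $T\in\mathbb T$ with values in $C^1$ for which $\frac{d}{dt}T\zeta=g_0(\zeta,\tilde T\zeta)$ with some continuous $g_0$ and some $\tilde T\in\mathbb T$.

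**Assumption 2.2.**

1. $\Gamma\in\mathbf{Gl}_q(\mathbb R)$.
2. $d_1\in L^\infty$, $d_2\in W^{1,\infty}$, $T_1\in\mathbb T$ and $T_2\in\mathbb T^{\rm DAE}$.
3. $f_1$ is continuous, and $f_2,f_3,f_4,\Gamma_{II}$ are $C^1$. The derivative $\partial f_2/\partial y_{II}$ is bounded, and $f_4$ is scalar with $f_4\ge\alpha>0$.
4. For each $b>0$ there is $c>0$ such that
$$\big|f_1\big(d_1(t),(T_1Y)(t)\big)\big|\le c\Big(1+\sup_{[-h,t]}|Y|\Big)\quad\text{for almost all }t\ge0$$
for every continuous $Y$ whose entries in the positions of $y_1,\dots,y_m$ are bounded by $b$.

Condition 4 does not restrict the growth in $y$ or in internal dynamics driven by $y$. Some restriction on the growth in the derivatives is unavoidable, see Section 5.

**Remark 2.3.** Let a linear system $\frac d{dt}Ex=Ax+Bu$, $y=Cx$ with $m$ inputs and $m$ outputs be right-invertible, with asymptotically stable zero dynamics and a nonzero truncated vector relative degree. By [3, Secs. 2.3 and 3], after reordering inputs and outputs, its input-output behavior has the form (2.1). There $\Gamma$ is constant and invertible, and the drift is linear in $Y$ and in the state of an exponentially stable system driven by $y$. So Assumption 2.2 holds.

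As in [3], state components that the normal form expresses through further derivatives of $y$ are not part of (2.1), and we make no claim about them. For $E=I$ the whole state is a linear function of $Y$ and the stable internal state, and $\min_i r_i=1$ is equivalent to $CB\neq0$.

## 3 Funnel control

### 3.1 Control objective

Let $\Phi_1$ be the set of $\varphi\in C^1(\mathbb R_{\ge0}\to\mathbb R)$ such that $\varphi$ and $\dot\varphi$ are bounded, $\varphi(t)>0$ for $t>0$, and $\liminf_{t\to\infty}\varphi(t)>0$. We assume
$$\varphi_1,\dots,\varphi_q,\varphi_{II}\in\Phi_1,\qquad y_{{\rm ref},i}\in W^{r_i,\infty}\ \ (i\le q),\qquad y_{{\rm ref},II}\in W^{1,\infty}.\tag{3.1}$$
Put $e=y-y_{\rm ref}$ and $w=(\varphi_1e_1,\dots,\varphi_qe_q)$. The objective is that the closed loop has global solutions, that every solution extends to a global one, and that every global solution satisfies
$$\sup_{t\ge0}|w(t)|<1,\qquad \sup_{t\ge0}\varphi_{II}(t)\|e_{II}(t)\|<1,\qquad u\text{ and }Y\text{ are bounded}.\tag{3.2}$$

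A *solution* on $[-h,\omega)$ is a function $y$ with the given initial data for which $Y$ is continuous, is locally absolutely continuous on $[0,\omega)$, and satisfies the closed-loop equations. An initial value is *consistent* if the algebraic equation of the closed loop holds at $t=0$.

### 3.2 Controller design

The controller is a sum of bounded feedbacks, which we call *stages*. In the description of a stage, $e$ and $w$ are independent variables in $\mathbb R^q$.

**Data of a stage.** These are a vector $r\in\mathbb N^q$ with $\min_i r_i=1$, a matrix $\hat\Gamma\in\mathbf{Gl}_q(\mathbb R)$, a bound $N\ge1$, and levels $0<a<a'<1$. Let
$$J=\{i:r_i=1\},\qquad L=\{i:r_i\ge2\},\qquad r_*=\max_i r_i .$$
One index in $J$ serves as the memory channel. To simplify notation we take it to be $1$. Put
$$\delta=(a'-a)/7,\qquad b_i=a+i\delta,\qquad \beta_i(x)=\beta\big((x-b_{i-1})/\delta\big).$$
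Thus $\beta_i$ rises from $0$ to $1$ between $b_{i-1}$ and $b_i$.

**Constants.** They are chosen in the following order.

**(C1)** Let $C\ge1$ be an upper bound on $[0,\infty)$ for the functions
$$E_{nj}(x)=\frac{x^j}{j!}\,\exp(-x)\sum_{i=0}^{n-1-j}\frac{x^i}{i!}\quad\text{and}\quad xE_{n0}(x),\qquad 0\le j<n<r_* .$$
Set
$$R=2N(8Nr_*)^{r_*}+4N+1,\qquad S_0=q(2N+6+2q),\qquad Z_0=S_0+2q+1+N,$$
$$\Lambda=1+N(NC+r_*CR+Z_0)/\delta .$$

**(C2)** Set $S_1=S_0+q\big((1+\Lambda)^{r_*}R+N\big)$ and $Z_1=S_1+4q+N$. Choose $R_1\ge R$ with the following property: if $1\le n<r_*$, $|(\frac d{dt}+\Lambda)^nz|\le Z_1$, and $|z^{(j)}|\le R$ at the initial time for $j<n$, then $|z^{(j)}|\le R_1$ from then on for all $j\le n$. This is possible because $(s+\Lambda)^n$ is Hurwitz. Set
$$M=N(2+R_1),\qquad M_1=2M+(1+\Lambda)^{r_*}(R_1+1).$$

**(C3)** Choose $\theta>0$ so small that $P=\theta\sum_{l\in L}(r_l+2)$ and $\tau=(4S_1+8q+2)P$ satisfy
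$$qM_1P\le\tfrac14,\qquad NZ_1\tau\le\delta .$$
For $l\in L$ define $c_{li}$ by $\sum_{i=0}^{r_l-1}c_{li}s^i=\big(\Lambda+(s-1)/\theta\big)^{r_l-1}$.

**(C4)** Choose $\gamma\in(0,\delta/2]$ with $\gamma\big(1+N\sum_i|c_{li}|\big)\le\delta/2$ for all $l\in L$. Set
$$\rho=\frac{\gamma}{11(r_*+1)},\qquad V=\gamma\,(N/\theta+R_1+1)\max_{l,i}|c_{li}|,$$
with $V=0$ if $L=\emptyset$.

**(C5)** Choose $K\ge4(M+N^3)$ with
$$\frac K{2N}>\max\Big\{V,\ \frac4\theta,\ \frac{2N(R+N)}\delta\Big\},$$
and set $\varepsilon=\rho/(3NK)$. Then $\varepsilon\le\theta/4$.

Finally, choose smooth functions $\chi,\kappa$ with compact support in $(0,\theta)$ such that $0\le\chi\le1$, $\chi=1$ on $[\varepsilon,\theta-\varepsilon]$, $0\le\kappa\le2/\theta$ and $\int\kappa=1$.

**Schedule.** Divide the time axis into *slots* of length $\theta$. Each *period* $[jP,(j+1)P)$, $j\in\mathbb Z$, consists of one *block* for each $l\in L$. The block of $l$ consists of a reset slot, then $r_l$ recording slots numbered $i=0,\dots,r_l-1$, and then an action slot.

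Let $t'$ be the time elapsed in the current slot, and let $x=w_1-b_4$. In the block of $l$ put
$$\mu=-\chi(t')\cdot\begin{cases}
\operatorname{sat}(x/\rho)&\text{in the reset slot},\\[1mm]
\operatorname{sat}\Big(2\sin\dfrac{x-\gamma c_{li}e_lt'/\theta}{\rho}\Big)&\text{in recording slot }i,\\[2mm]
\operatorname{sat}\big(2\sin(x/\rho)\big)&\text{in the action slot}.
\end{cases}$$
Let $\kappa_l(t)=\kappa(t')$ in the action slot of $l$, and $\kappa_l(t)=0$ otherwise. If $L=\emptyset$, there is no schedule and $\mu=0$.

**The stage.** It is the function $F^\circ(t,e,w)=\hat\Gamma^{-1}v$, where
$$\boxed{\begin{aligned}
A&=1-\textstyle\prod_{i\in L\cup\{1\}}\big(1-\beta_1(|w_i|)\big),\\
v_1&=K\Big[A\big(1-\beta_3(w_1)\big)+\big(\beta_3(w_1)-\beta_6(w_1)\big)\mu-\beta_6(w_1)\Big],\\
v_j&=-K\operatorname{sgn}(w_j)\,\beta_1(|w_j|),\qquad j\in J\setminus\{1\},\\
v_l&=-\kappa_l(t)\,\beta_3(w_1)\operatorname{sgn}(x)\,\beta\big(|x|/\gamma-N-3\big),\qquad l\in L .
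\end{aligned}}\tag{3.3}$$
This function is smooth and satisfies $|v|\le K$. It vanishes for $|w|\le a$, and it depends on $e$ only through $e_L$.

**The controller.** There are countably many triples $(r,\hat\Gamma,N)$ with $\min_ir_i=1$, $\hat\Gamma\in\mathbf{Gl}_q(\mathbb Q)$ and $N\in\mathbb N$. Let $(r^k,\hat\Gamma_k,N_k)_{k\ge1}$ be a sequence in which each of them occurs infinitely often, and let $a_k=1-2^{-k}$. Recursively, let
$$U_k=\sup|F_1+\dots+F_{k-1}|,\qquad U_1=0,$$
and let $F_k$ be the stage with data $\big(r^k,\hat\Gamma_k,N_k(1+U_k),a_k,a_{k+1}\big)$. The sum
$$\mathcal F=\sum_{k\ge1}F_k$$
is finite on $\{|w|\le a\}$ for each $a<1$. Hence $\mathcal F$ is smooth on $\mathbb R\times\mathbb R^q\times(-1,1)^q$ and bounded on each of these sets. Its construction uses only the number $q$. The controller is
$$\boxed{\;u_I(t)=\mathcal F\big(t,e_I(t),w(t)\big),\qquad u_{II}(t)=-k_{II}(t)e_{II}(t),\qquad k_{II}(t)=\frac{\hat k}{1-\varphi_{II}(t)^2\|e_{II}(t)\|^2}.\;}\tag{3.4}$$
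If $q<m$, we require the gain condition of [3],
$$\hat k>\alpha^{-1}\sup\|\partial f_2/\partial y_{II}\|.\tag{3.5}$$

**Remark 3.1.**

a) A stage works as follows. When an error of higher relative degree approaches its funnel boundary, the factor $A$ drives $w_1$ into $[b_2,b_6]$, where it then remains. In each block, $x$ is reset to zero and accumulates $\gamma\sum_ic_{li}e_l(s_i)$, where the $s_i$ are the ends of the recording slots. This sum approximates $\gamma(\frac d{dt}+\Lambda)^{r_l-1}e_l$ and determines a pulse in $v_l$.

b) The controller (3.4) has no state, and it needs neither $r$ nor $\Gamma$. It does need the splitting into differential and algebraic channels.

c) The gains grow very fast with $k$, the error may remain close to the funnel boundary, and the memory requires precise measurements. We claim no robustness with respect to noise.

### 3.3 Feasibility of funnel control

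The first two results concern signals rather than systems. Let $t_0<\omega\le\infty$, $\varphi_i\in C^1([t_0,\omega))$ and $e_i\in W^{r_i,\infty}_{\rm loc}([t_0,\omega))$ for $i=1,\dots,q$. Assume that $w=(\varphi_ie_i)_i$ satisfies $|w(t)|<1$ for all $t$. Write
$$\xi=\big(e_i^{(j)}\big)_{i\le q,\ j<r_i},\qquad X(t)=\sup_{[t_0,t]}|\xi| .$$

**Lemma 3.2.** *Let $F^\circ$ be the stage with data $(r,\hat\Gamma,N,a,a')$. Suppose that*
$$e^{(r)}=f+\Gamma F^\circ(t,e,w),\qquad |f(t)|\le N\big(1+X(t)\big),$$
*that all entries of $\Gamma\hat\Gamma^{-1}-I$ have modulus at most $1/(4q)$, and that*
$$N^{-1}\le\varphi_i\le N,\qquad|\dot\varphi_i|\le N,\qquad|\xi(t_0)|\le N,\qquad|w(t_0)|\le a .$$
*Then $|w|\le b_6<a'$ and $|\xi|\le R_1$ on $[t_0,\omega)$.*

*Proof.* Note that $|e|\le N$. With $G=\Gamma\hat\Gamma^{-1}$ we have $e^{(r)}=f+Gv$, where $|G-I|\le\frac14$ and $\|G-I\|_1\le\frac14$.

*Step 1: We eliminate the inputs $v_J$.* Set
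$$D=G_{LJ}G_{JJ}^{-1},\qquad H=G_{LL}-DG_{JL},\qquad p=\big(e_l^{(r_l-1)}\big)_{l\in L}-De_J .$$
Then $|D|\le\frac13$, $\|H-I\|_1\le\frac13$, and
$$\dot p=Hv_L+f_L-Df_J.\tag{3.6}$$
The inputs $v_J$, which are of size $K$, do not occur in (3.6). This is the reason why $K$ can be chosen after all state bounds.

*Step 2: We bound $\xi$ until the memory is activated.* Let $t_1$ be the first time at which $w_1=b_2$, and $t_1=\omega$ if there is none. We show that
$$X(t)\le R\qquad\text{for }t_0\le t<t_1.\tag{3.7}$$
On this interval $v_L=0$, so $|\dot p|\le2N(1+X)$.

Fix $t<t_1$ and $l\in L$, and put $n=r_l-1$ and $\tau_0=1/(4N)$. For each $j\in\{1,\dots,n\}$ there is $s\in[t_0,t]$ with
$$t-s\le\tau_0,\qquad |e_l^{(j)}(s)|\le N(8Nr_*)^{r_*}.$$
Indeed, if $t\le t_0+\tau_0$, take $s=t_0$. Otherwise, apply the mean value theorem to the $j$-th finite difference of $e_l$ with step $\tau_0/n$ in $[t-\tau_0,t]$.

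For $j<n$ we have $|e_l^{(j)}(t)-e_l^{(j)}(s)|\le\tau_0X(t)$. For $j=n$, the definition of $p$ bounds this difference by $2N+2N\tau_0(1+X(t))$. Together with $|e|\le N$ this gives
$$X(t)\le N(8Nr_*)^{r_*}+2N+\tfrac12\big(1+X(t)\big),$$
which is (3.7).

*Step 3: We confine the channels of relative degree one.* Let
$$\omega_1=\sup\{t\in[t_0,\omega):X(t)<R_1+1\}.$$
From now on all times lie in $[t_0,\omega_1)$, so that $|f|\le M$. For $j\in J$ we have $\dot w_j=\varphi_j\big(f_j+(Gv)_j\big)+\dot\varphi_je_j$. Since $|v|\le K$ and $K\ge4(M+N^3)$, it follows that
$$|\dot w_j|\le2NK,\qquad\text{and}\qquad v_j=\pm K\ \Longrightarrow\ \pm\dot w_j\ge\frac K{2N}.\tag{3.8}$$
By (3.3), $v_j=-K\operatorname{sgn}w_j$ if $j\in J\setminus\{1\}$ and $|w_j|\ge b_1$. Moreover, $v_1=K$ if $w_1\le-b_1$ or $w_1\in[b_1,b_2]$, and $v_1=-K$ if $w_1\ge b_6$. Hence
$$|w_j|\le b_1\ \ (j\in J\setminus\{1\}),\qquad -b_1\le w_1\le b_6,\qquad w_1(t)\ge b_2\ \text{ for }t\ge t_1.\tag{3.9}$$

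Next we show that
$$|w_l(t)|\le b_2\qquad\text{for }l\in L,\ t<t_1.\tag{3.10}$$
By (3.7), $|\dot w_l|\le N(R+N)$ before $t_1$. If (3.10) failed, then $|w_l|\ge b_1$ would hold on a subinterval of $[t_0,t_1)$ of length at least $\delta/(N(R+N))$. On this subinterval $A=1$ and $v_1=K$. By (3.8) and (C5), $w_1$ would increase by more than $2$, which is impossible.

If $L=\emptyset$ or $t_1\ge\omega_1$, then $X\le R$ and $|w|\le b_6$ on $[t_0,\omega_1)$. This forces $\omega_1=\omega$ and finishes the proof. We therefore assume $L\ne\emptyset$ and $t_1<\omega_1$.

*Step 4: We show that the memory works.* Consider a block of $l$ contained in $[t_1,\omega_1)$. Put $n=r_l-1$, and let $s_0,\dots,s_n$ be the right endpoints of its recording slots. We claim that, throughout the action slot,
$$|x|\le\delta,\qquad |x/\gamma-\hat\sigma|\le1,\qquad\text{where }\ \hat\sigma=\sum_{i=0}^nc_{li}e_l(s_i).\tag{3.11}$$

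In the reset slot, for $t'\in[\varepsilon,\theta-\varepsilon]$, (3.3) and (3.9) give $v_1=-K\operatorname{sgn}x$ whenever $|x|\ge\rho$. This time interval has length at least $\theta/2$. By (3.8) and (C5), $|x|\le\rho$ at its end. Hence $|x|\le2\rho$ at the end of the slot.

Now consider recording slot $i$ and put
$$z=x-\gamma c_{li}e_lt'/\theta .$$
The action slot is covered by the same argument with $c_{li}$ replaced by $0$. The derivative of the subtracted term is bounded by $V<K/(2N)$. As long as $|x|\le\delta$, we have $v_1=K\mu$. For $t'\in[\varepsilon,\theta-\varepsilon]$, (3.8) therefore yields
$$\dot z<0\ \text{ if }\sin(z/\rho)\ge\tfrac12,\qquad \dot z>0\ \text{ if }\sin(z/\rho)\le-\tfrac12 .$$
Intervals of both kinds repeat with spacing $2\pi\rho$. So $z$ moves by at most $2\pi\rho$ in this part of the slot, whatever its starting value. On each of the two margins of length $\varepsilon$ we have $|\dot z|\le3NK$, so $z$ moves by at most $\rho$ there. Thus $z$ stays within $9\rho$ of its initial value during the slot.

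At the start of the slot $x=z$, and at its end $x=z+\gamma c_{li}e_l(s_i)$. The errors of the reset slot and the following $r_l+1$ slots add up to at most
$$2\rho+9(r_l+1)\rho\le\gamma .$$
By (C4), after the reset these estimates give $|x|\le\gamma\big(1+N\sum_i|c_{li}|\big)\le\delta/2$ as long as $|x|\le\delta$. By continuity, the condition $|x|\le\delta$ cannot fail. This proves (3.11).

*Step 5: We show that the pulses are effective.* For $l\in L$ define
$$\sigma_l=\big(\tfrac d{dt}+\Lambda\big)^{r_l-1}e_l-(De_J)_l .$$
By (3.6) and (C2),
$$\dot\sigma=Hv_L+g,\qquad|g|\le M_1.\tag{3.12}$$
In one period $\int|v_l|\le1$ for each $l$, and $\int\|g\|_1\le\frac14$ by (C3). Hence
$$\|\sigma(t)-\sigma(s)\|_1\le2q\qquad\text{if $s,t$ belong to the same closed period}.\tag{3.13}$$
This holds regardless of the content of the memory.

Return to the block of Step 4. By the definition of the $c_{li}$ and the mean value theorem for finite differences,
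$$\hat\sigma=\sum_{j=0}^n\binom nj\Lambda^{n-j}e_l^{(j)}(s_j')\qquad\text{for some }s_0',\dots,s_n'\in[s_0,s_n].$$
Replacing each $s_j'$ by $s_n'$ changes this sum by at most $M_1P$ and turns it into $\sigma_l(s_n')+(De_J)_l(s_n')$. Since $v_L=0$ on $[s_0,s_n]$, we also have $|\sigma_l(s_n')-\sigma_l(s_n)|\le M_1P$. Therefore $|\hat\sigma-\sigma_l(s_n)|\le N+1$. By (3.11),
$$|x/\gamma-\sigma_l(s_n)|\le N+2\qquad\text{throughout the action slot}.$$

In that slot $\beta_3(w_1)=1$. So (3.3) shows that the integral of $v_l$ over the slot equals $-\lambda\operatorname{sgn}\sigma_l(s_n)$ for some $\lambda\in[0,1]$, where
$$\lambda=0\ \text{ if }|\sigma_l(s_n)|\le1,\qquad\lambda=1\ \text{ if }|\sigma_l(s_n)|\ge2N+6 .$$
The other components of $v_L$ vanish in this slot. If $H_l$ denotes the column of $H$ with index $l$, then $\|H-I\|_1\le\frac12$ gives
$$\big\|\sigma(s_n)-\lambda\operatorname{sgn}(\sigma_l(s_n))H_l\big\|_1\le\|\sigma(s_n)\|_1-\lambda/2 .$$

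Consequently, $\|\sigma\|_1$ increases by at most $\frac14$ over any full period contained in $[t_1,\omega_1)$. Suppose that $\|\sigma\|_1\ge S_0$ at the start of such a period. Then $|\sigma_l|\ge2N+6+2q$ at that time for some $l$. By (3.13), the block of this $l$ has $\lambda=1$, so $\|\sigma\|_1$ decreases by at least $\frac14$ over the period.

By (3.7) and (C2), $\|\sigma(t_1)\|_1\le S_1$. Let $t_2$ be the first multiple of $P$ with $t_2\ge t_1$. Using (3.13) on $[t_1,t_2]$ and then induction, we obtain
$$\|\sigma(t_2+jP)\|_1\le\max\big\{S_1+2q-j/4,\ S_0+\tfrac14\big\}$$
whenever $t_2+jP<\omega_1$. Apply (3.13) once more. For $\zeta_l=(\frac d{dt}+\Lambda)^{r_l-1}e_l=\sigma_l+(De_J)_l$ this yields
$$|\zeta_l(t)|\le Z_1\ \text{ for }t\ge t_1,\qquad|\zeta_l(t)|\le Z_0\ \text{ for }t\ge t_1+\tau.\tag{3.14}$$

*Step 6: We confine the remaining channels.* By (3.7), (3.14) and the choice of $R_1$, we have $X\le R_1$ on $[t_0,\omega_1)$. Hence $\omega_1=\omega$.

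For $l\in L$, $n=r_l-1$ and $s\ge0$, variation of constants gives
$$e_l(t_1+s)=\sum_{j=0}^{n-1}\frac{e_l^{(j)}(t_1)}{\Lambda^j}E_{nj}(\Lambda s)+\int_0^s\frac{\varsigma^{n-1}\exp(-\Lambda\varsigma)}{(n-1)!}\,\zeta_l(t_1+s-\varsigma)\,d\varsigma .$$
The kernel is bounded by $1$, and its integral is at most $1/\Lambda$. By (3.14), the last term is therefore bounded by $Z_1\tau+Z_0/\Lambda$. The terms with $j\ge1$ contribute at most $r_*CR/\Lambda$.

For $j=0$ we use $0\le E_{n0}\le1$, $\varphi_l(t_1+s)\le\varphi_l(t_1)+Ns$ and (3.10) to get
$$\varphi_l(t_1+s)\,|e_l(t_1)|\,E_{n0}(\Lambda s)\le b_2+N^2C/\Lambda .$$
Altogether, by (C1) and (C3),
$$|w_l(t_1+s)|\le b_2+\frac{N(NC+r_*CR+Z_0)}\Lambda+NZ_1\tau\le b_4 .$$
Together with (3.9) and (3.10), this proves the lemma. ∎

**Proposition 3.3.** *Let $\min_ir_i=1$ and $\Gamma\in\mathbf{Gl}_q(\mathbb R)$. Let the functions $\varphi_i>0$, $1/\varphi_i$ and $\dot\varphi_i$ be bounded on $[t_0,\omega)$. Suppose that, for some $c>0$,*
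$$e^{(r)}=f+\Gamma\mathcal F(t,\hat e,w),\qquad|f(t)|\le c\big(1+X(t)\big),$$
*where $\hat e$ is measurable and $\hat e_l=e_l$ whenever $r_l\ge2$. Then $\sup|w|<1$ and $\xi$ is bounded.*

*Proof.* Choose $\hat\Gamma\in\mathbf{Gl}_q(\mathbb Q)$ so close to $\Gamma$ that the entries of $\Gamma\hat\Gamma^{-1}-I$ have modulus at most $1/(4q)$. Choose $N\in\mathbb N$ that bounds $c$, $|\Gamma|$, $|\xi(t_0)|$, and all $\varphi_i$, $1/\varphi_i$ and $|\dot\varphi_i|$. There is an index $k$ with $(r^k,\hat\Gamma_k,N_k)=(r,\hat\Gamma,N)$ and $|w(t_0)|\le a_k$.

Let $\omega'$ be the first time at which $|w|=a_{k+1}$, and $\omega'=\omega$ if there is none. On $[t_0,\omega')$ all stages after the $k$-th vanish, and $F_k(t,\hat e,w)=F_k(t,e,w)$. So on this interval
$$e^{(r)}=\tilde f+\Gamma F_k(t,e,w),\qquad \tilde f=f+\Gamma(F_1+\dots+F_{k-1})(t,\hat e,w),$$
and $|\tilde f|\le N(1+U_k)(1+X)$. By Lemma 3.2, $\xi$ is bounded and $\sup|w|<a_{k+1}$ on $[t_0,\omega')$. Hence $\omega'=\omega$. ∎

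We can now prove the main result.

**Theorem 3.4.** *Let (2.1) satisfy Assumption 2.2, and let $r_i=1$ for at least one $i\le q$. Assume (3.1) and, if $q<m$, (3.5). Then, for every consistent initial value with $|w(0)|<1$ and $\varphi_{II}(0)\|e_{II}(0)\|<1$, the closed loop (2.1), (3.4) has a solution. Every solution extends to a global solution, and every global solution satisfies (3.2).*

*Proof.* *Step 1: We show that maximal solutions exist.* We use [11, Thm. B.1], in the vector-valued form also used in [3]. It concerns an equation $\dot Y=\mathcal G(t,Y,TY)$, where $T\in\mathbb T$ and $\mathcal G$ is a locally essentially bounded Carathéodory function, with $(t,Y)$ ranging over a relatively open set $\mathcal D$. For continuous initial data with $(0,Y(0))\in\mathcal D$, it states that a solution exists, that every solution has a maximal extension, and that the closure of the graph of a maximal solution on $[0,\omega)$ is not a compact subset of $\mathcal D$.

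Let $\mathcal D$ be defined by $|w|<1$ and $\varphi_{II}\|e_{II}\|<1$. Insert (3.4) into the algebraic equation and write it as $\Psi(t,Y,T_2y)=0$. The function $\Psi$ is $C^1$ in $t$, $Y$, $T_2y$ and the Lipschitz signals $d_2$ and $y_{\rm ref}$. Since $u_I$ does not depend on $y_{II}$,
$$\frac{\partial\Psi}{\partial y_{II}}=\frac{\partial f_2}{\partial y_{II}}-f_4k_{II}\Big(I+\frac{2\varphi_{II}^2\,e_{II}e_{II}^\top}{1-\varphi_{II}^2\|e_{II}\|^2}\Big).$$
By (3.5), this matrix has negative definite symmetric part and is therefore invertible.

Differentiate $\Psi=0$ with respect to time, use the differential part of (2.1) and $\frac d{dt}T_2y=g_0(y,\tilde Ty)$, and solve for $\dot y_{II}$. The result is an equation of the above type with the operator $Y\mapsto(T_1Y,T_2y,\tilde Ty)$. For consistent initial values it has the same solutions as the closed loop. Let $y:[-h,\omega)\to\mathbb R^m$ be a maximal solution.

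*Step 2: We treat the differential channels.* Fix $t_0\in(0,\omega)$. The funnel functions are bounded away from zero on $[t_0,\infty)$, and the graph of the solution lies in $\mathcal D$. So $y$ is bounded on $[-h,\omega)$. We have
$$e_I^{(r)}=f+\Gamma\mathcal F(t,e_I,w),\qquad f=f_1(d_1,T_1Y)-y_{{\rm ref},I}^{(r)} .$$
By causality, condition 4 of Assumption 2.2 and (3.1), there is $c>0$ with $|f(t)|\le c(1+X(t))$ on $[t_0,\omega)$. Proposition 3.3 shows that $\sup|w|<1$ and that $Y$ is bounded. Hence $u_I$ is bounded.

*Step 3: We treat the algebraic channels.* The signals $Y$, $T_2y$, $d_2$ and $u_I$ are bounded, and $f_4\ge\alpha$. So the algebraic equation gives $k_{II}\|e_{II}\|\le c_1$ for some $c_1$.

If $\varphi_{II}\|e_{II}\|\ge\frac12$, this implies $k_{II}\le2c_1\sup\varphi_{II}$. Otherwise $k_{II}\le4\hat k/3$. Thus $k_{II}$ and $u_{II}$ are bounded, and $\sup\varphi_{II}\|e_{II}\|<1$.

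*Step 4: We show that $\omega=\infty$.* If $\omega<\infty$, then by Steps 2 and 3 the closure of the graph is a compact subset of $\mathcal D$. This contradicts Step 1. ∎

By Remark 2.3, one and the same feedback $u=\mathcal F(t,e,w)$ therefore achieves funnel control with bounded state for all linear systems $\dot x=Ax+Bu$, $y=Cx$ with $q$ inputs and outputs that have a vector relative degree, asymptotically stable zero dynamics and $CB\ne0$.

## 4 Which derivatives are needed?

We now allow arbitrary $r\in\mathbb N^q$. Suppose first that $e_1,\dots,e_1^{(r_1-1)}$ are measured and that $r_1$ is known. Following [4], put $\eta(z)=z/(1-z^2)$ and
$$z_0=0,\qquad z_{j}=\varphi_1e_1^{(j-1)}+\eta(z_{j-1}),\qquad j=1,\dots,r_1 .$$
In (3.4), replace the first equation by
$$u_I=\mathcal F\big(t,e_I,(z_{r_1},w_2,\dots,w_q)\big).\tag{4.1}$$

**Theorem 4.1.** *Let (2.1) satisfy Assumption 2.2 with arbitrary $r\in\mathbb N^q$. Assume (3.1) and, if $q<m$, (3.5). Then the conclusions of Theorem 3.4 hold for the controller (4.1), for all initial values as in that theorem which also satisfy $|z_j(0)|<1$ for $j=1,\dots,r_1$. This additional condition is automatic if $\varphi_1(0)=0$.*

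*Proof.* Add the conditions $|z_j|<1$ to the definition of $\mathcal D$. Step 1 of the preceding proof still applies, because $u_I$ is independent of $y_{II}$ and the derivatives of $y_{\rm ref}$ that enter (4.1) are Lipschitz.

On $[t_0,\omega)$ we show by induction over $j=0,\dots,r_1-1$ that $\sup|z_j|<1$ and that $\dot z_j$ is bounded. This is trivial for $j=0$. If it holds for $j-1$, then $e_1^{(j-1)}=(z_j-\eta(z_{j-1}))/\varphi_1$ is bounded, and
$$\dot z_j=-\eta(z_j)+z_{j+1}+\dot\varphi_1e_1^{(j-1)}+\tfrac d{dt}\eta(z_{j-1}).$$
The last three terms are bounded, and $\eta(z)\to\pm\infty$ as $z\to\pm1$. This gives the claim for $j$.

It follows that $e_1,\dots,e_1^{(r_1-1)}$ are bounded. Moreover, $\tilde e_1=z_{r_1}/\varphi_1$ has a derivative that differs from $e_1^{(r_1)}$ by a bounded function. So Proposition 3.3 applies to $(\tilde e_1,e_2,\dots,e_q)$, with degrees $(1,r_2,\dots,r_q)$ and $\hat e=e_I$. Since $z_1=w_1$, we obtain $\sup|w|<1$ and boundedness of $Y$ and $u_I$. Steps 3 and 4 are unchanged. ∎

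For the converse, let $\nu\in\mathbb N^q$ with $\nu_i\le r_i$, and write $\xi_\nu=(e_i^{(j)})_{i\le q,\ j<\nu_i}$. A *static feedback with pattern $\nu$* is a $C^1$ map
$$u=F(t,\xi_\nu,e_{II}),\qquad F=(F_I,F_{II}),$$
defined on a relatively open subset of $\mathbb R_{\ge0}\times\mathbb R^{\nu_1+\dots+\nu_q}\times\mathbb R^{m-q}$. We call it *regular* if the following conditions hold:

- for each $(t,\xi_\nu)$, the equation $F_{II}=0$ has at most one solution $e_{II}$;
- $\partial F_{II}/\partial e_{II}$ is invertible at every solution;
- a solution exists for $t=0$ and some $\xi_\nu$.

Thus the algebraic loop of system (4.2) below is uniquely solvable and has index one. For $q=m$, regularity only means that the domain of $F$ meets $\{t=0\}$. The controllers (3.4) and (4.1) are regular, and so is the controller of [3] for $y_{\rm ref}=0$.

**Theorem 4.2.** *Let $\nu_i<r_i$ for all $i\le q$, and consider the linear system*
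$$y_i^{(r_i)}=y_i^{(r_i-1)}+u_i\quad(i\le q),\qquad0=u_{II},\tag{4.2}$$
*with $h=0$ and $y_{\rm ref}=0$. For every regular static feedback with pattern $\nu$, the consistent initial values $\xi(0)$ form a nonempty open set. Those which generate a global solution with bounded $\xi$ form a null set.*

*Proof.* By the implicit function theorem, $F_{II}=0$ defines $e_{II}$ as a $C^1$ function of $(t,\xi_\nu)$ on a relatively open set that meets $\{t=0\}$. Hence the closed loop is an ordinary differential equation for $\xi$ with a $C^1$ right-hand side.

The input does not depend on any of the variables $e_i^{(r_i-1)}$. So the divergence of this vector field equals $q$. By Liouville's formula, the flow up to time $t$, which is injective, multiplies volume by $\exp(qt)$.

Let $\Omega_b$ be the Borel set of initial values whose solution is global and satisfies $|\xi|\le b$. Then
$$\exp(qt)\operatorname{vol}\Omega_b\le(2b)^{r_1+\dots+r_q}\qquad\text{for all }t\ge0,$$
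so $\operatorname{vol}\Omega_b=0$. Taking the union over $b\in\mathbb N$ finishes the proof. ∎

System (4.2) satisfies Assumption 2.2, and it satisfies (3.5) for every $\hat k>0$. Theorems 4.1 and 4.2 therefore give the following characterization.

**Corollary 4.3.** *Fix $r$, $\nu$, $\hat k>0$, and funnel functions in $\Phi_1$ that vanish at $t=0$. The following statements are equivalent.*

1. *There is a regular static feedback with pattern $\nu$ that achieves the control objective for all systems (2.1) of degree $r$ satisfying Assumption 2.2 and (3.5), all reference signals in (3.1), and all consistent initial values.*
2. *$\nu_i=r_i$ for at least one $i\le q$.*

*In particular, the least number of derivatives that such a feedback has to measure is $\min_{i\le q}r_i-1$. A feedback of this kind of the form $u=F(t,e)$ exists if, and only if, some channel has relative degree one.*

## 5 Examples

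Consider the system
$$\begin{aligned}
\dot y_1(t)&=y_2(t)\,y_2^{(4)}(t)+\exp\big(y_3(t)\big)+u_2(t),\\
y_2^{(5)}(t)&=y_1(t)^2\,y_2^{(4)}(t)+\sin\ddot y_2(t)+y_1(t-1)^3+u_1(t)-u_2(t),\\
0&=y_3(t)+\dot y_2(t)^3+u_1(t)+u_3(t).
\end{aligned}$$
It has truncated vector relative degree $(1,5,0)$ and the invertible, indefinite gain matrix $\Gamma=\left[\begin{smallmatrix}0&1\\1&-1\end{smallmatrix}\right]$. Assumption 2.2 holds, and (3.5) holds with $\hat k=2$. By Theorem 3.4, the current values of $e_1,e_2,e_3$ suffice for funnel control. If $\dot y_1$ is replaced by $\ddot y_1$, then by Theorem 4.1 it suffices to measure $\dot e_1$ in addition. No derivative of $e_2$ is used in either case.

The second example, of the type given in [16], shows that condition 4 of Assumption 2.2 cannot simply be omitted. Let
$$\dot y_1=u_1,\qquad\ddot y_2=\dot y_2^{\,3}+u_2,\qquad y_{\rm ref}=0,$$
and let $F(t,e)$ be any feedback that is continuous on the funnel. For small $b>0$, it is bounded by some $U$ on $[0,1]\times[-b,b]^2$.

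Take $y(0)=0$ and $\dot y_2(0)=v_0>0$ with $v_0^3\ge2U$. While $(t,y)$ stays in this set, we have $\ddot y_2\ge\dot y_2^{\,3}/2$, and hence
$$t\le v_0^{-2},\qquad|y_1|\le Uv_0^{-2},\qquad 0\le y_2\le2/v_0 .$$
For large $v_0$ the set is therefore never left, and $\dot y_2$ escapes to infinity in finite time.

We have not determined whether Theorem 3.4 extends to the state-dependent gain matrices admitted in [3], or to linear systems with $CB\neq0$ that have no vector relative degree.
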